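\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ind}[1]{\mathbb{I}\left(#1\right)}
\newcommand{\Zoom}{\textsc{Zoom}}
\newcommand{\Recruit}{\textsc{Recruit}}
\DeclareMathOperator{\gap}{gap}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Optimal Regret for Nonparametric Contextual Bandits\\ with Hidden Arm Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study contextual bandits with $K$ arms whose rewards are Lipschitz in a $d$-dimensional context, when the arms are related in a way that is hidden from the learner. We give an algorithm that, up to logarithmic factors, meets the regret bound of Wanigasekara and Yu on every instance. It also competes with every policy that uses $m$ arms on a dyadic grid of $S$ cells, at a price of $\sqrt{m(K+S)T}$, without knowing $m$ or $S$. For $\Theta$ hidden arm types and $d=1$, this lowers the worst-case guarantee from $K^{1/3}T^{2/3}$ to $\Theta^{1/3}T^{2/3}+\sqrt{\Theta KT}$ whenever the latter is smaller. Matching lower bounds determine the minimax regret, up to logarithmic factors, for hidden types and for hidden metrics in every dimension.
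\end{abstract}

\section{Introduction}

In a contextual bandit problem, a learner repeatedly sees a context, chooses one of $K$ arms, and receives a noisy reward for that arm only. If the expected rewards are Lipschitz on $[0,1]$ and otherwise unrelated, the learner has to try every arm in every part of the context space. The worst-case regret over $T$ trials is then of order $K^{1/3}T^{2/3}$.

Large arm sets are often redundant. The arms may come from a few types, or lie in a low-dimensional metric space that the learner cannot see. Wanigasekara and Yu \cite{WY} introduced this model, together with an algorithm that clusters the arms from data. Their regret bound adapts to the number of nearly optimal arms, but it counts identical arms separately. With only two types it can still be of order $K^{1/3}T^{2/3}$. This leaves the following question: \emph{by how much can hidden structure amongst the arms reduce the regret, and can one algorithm obtain the whole reduction without being told that any structure exists?}

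\paragraph{Contributions}
We answer both parts up to logarithmic factors. Theorem~\ref{thm:main} bounds the regret of a single algorithm by the smaller of two quantities. The first is at most the bound of \cite{WY}. The second depends on the \emph{sum} of the number of arms and the number of context cells, rather than their product, and can be smaller by a power of $T$. The theorem allows any context dimension and any unknown context distribution.

Theorems~\ref{thm:types} and~\ref{thm:metric} show that the algorithm is minimax optimal for the two kinds of structure considered in \cite{WY}. Not knowing the $\Theta$ types costs nothing as long as $K\le (T/\Theta)^{d/(d+2)}$. A hidden metric can improve the worst-case rate only when its dimension is smaller than that of the contexts.

For $S$ discrete contexts we obtain regret $\widetilde O(\sqrt{m(S+K)T})$ whenever some optimal policy uses $m$ arms. The best earlier result we know of at this rate \cite{LZ} needs the contexts to form $m$ groups with identical rewards, and needs $m$ as an input.

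Our logarithmic factors are larger than those in \cite{WY,LZ}, and we treat the noise level and the Lipschitz constant as fixed. The results are theoretical, and we report no simulations.

\paragraph{Related Work}
For unrelated arms, the standard approach is to bin the contexts \cite{RZ,PR}. Our subroutine \Zoom{} is a version of the adaptively binned successive elimination of Perchet and Rigollet \cite{PR}, and we claim no novelty for it. When the arms lie in a \emph{known} metric space of dimension $D$, regret $\widetilde O(T^{(d+D+1)/(d+D+2)})$ is attainable \cite{LPP}, and contextual zooming \cite{Sl} improves this on benign instances. The algorithm of \cite{WY} replaces the known metric by estimated distances. Clustering from data had earlier been used for linear rewards under a separation condition \cite{GLZ}.

The closest techniques come from context-lumpable bandits, where $S$ contexts form $m$ hidden groups with identical rewards. Lee et al.\ \cite{Lee} proved regret $\widetilde O(\sqrt{m^3(S+K)T})$, and Lu and Zhang \cite{LZ} reached the optimal $\widetilde O(\sqrt{m(S+K)T})$. Both assume that $m$ is known. From \cite{Lee} we take the ideas of probing random context-arm pairs, testing a promising arm in all contexts, and grouping contexts by frequency. Early stopping against the current policy is used in \cite{LZ}. Those analyses use the equality of rewards within a group to limit the number of arms tested everywhere. No such equality holds in our model.

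Azizi et al.\ \cite{Az} study sequences of bandit tasks with a small set of optimal arms, and treat the choice of this set as submodular maximization. Our selection of arms is similar in spirit to threshold greedy methods \cite{BV}. Stopping a learner whose rewards fall behind is a familiar device in model selection \cite{PDGB}. The new ingredients here are a search whose cost is charged to the improvements it finds, and an audit that decides how much zooming is affordable. Together they adapt at only logarithmic cost. By contrast, adapting to the number of copies of the best arm has a polynomial cost \cite{ZN}.

\section{Problem Statement}

At trial $t\in[T]$, a context $x_t\in[0,1]^d$ is drawn from an unknown distribution $\nu$, independently of the past. The learner chooses $a_t\in[K]$ and observes $y_t=f_{a_t}(x_t)+\epsilon_t$. Given the past, $x_t$ and $a_t$, the noise $\epsilon_t$ is centered and $1$-sub-Gaussian. Each $f_a:[0,1]^d\to[0,1]$ is $1$-Lipschitz for the sup norm. A known Lipschitz constant $L$ and noise level $\sigma$ reduce to this case on dividing the rewards by $\max(1,L,\sigma)$. The model of \cite{WY} has $d=1$, uniform $\nu$ and Gaussian noise. The horizon $T$ is known.

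Let $f^*=\max_a f_a$ and $\Delta_a=f^*-f_a$. The regret is
\[R(T)=\textstyle\sum_{t=1}^T\Delta_{a_t}(x_t).\]
A policy is a measurable map $\pi:[0,1]^d\to[K]$. We write $f_\pi(x)=f_{\pi(x)}(x)$, $\Delta_\pi=f^*-f_\pi$ and $\gap(\pi)=\int\Delta_\pi\,d\nu$. Let $m(\pi)$ be the number of arms that $\pi$ uses. Let $\cC_i$ be the partition of $[0,1]^d$ into $2^{di}$ dyadic cubes, called the \emph{cells of level $i$}. Let $\Pi_i$ be the set of policies that are constant on each of these cells.

Put $\lambda=\lceil 64\ln(2KT)\rceil$. The symbols $\lesssim$ and $\widetilde O$ hide an absolute constant times a fixed power of $\lambda$. In particular, they hide no dependence on $d$ or $\nu$.

\section{Algorithm Intuition}

Comparing two arms to accuracy $r$ in one cell takes about $r^{-2}$ samples and causes regret of about $1/r$. Clustering $K$ arms in each of $S$ cells, as in \cite{WY}, can therefore cost $KS/r$. This is already the cost of learning every arm separately. We avoid it by never estimating distances between arms. We keep a policy $\pi$ and look for arms that improve on it in many cells.

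\paragraph{Paying for the Search}
Suppose that the $S$ cells are equally likely and that we plan for $\tau$ trials. An arm that beats $\pi$ by $r$ on a fraction $p$ of the cells is worth $\tau rp$. It can be recognized by testing it in about $1/p$ random cells, at cost $1/(rp)$. One such discovery therefore pays for screening $q=\tau r^2p^2$ arms. If $\tau rp\ge S/r$, it also pays for testing the discovered arm in every cell. We screen $q$ random arms at a time and continue for as long as we make discoveries. Only the last search is not paid for, and it costs $\min(q,K)/(rp)\le\sqrt{K\tau}$.

The failure of that search shows that at most about $K/q$ such arms remain. Hence the $j$-th most useful remaining arm has $rp\lesssim\sqrt{K/(j\tau)}+S/(\tau r)$. Summing over $j\le m$ and over the scales $r$ shows that no $m$ arms can together improve $\pi$ by much more than $\sqrt{m(K+S)/\tau}$. This holds for all $m$ at once.

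\paragraph{Deciding When to Zoom}
On some instances the optimal policy uses many arms but adaptive elimination is cheap, and the search above is the wrong method. On others, elimination is far too expensive. We therefore run elimination under a cap on its losses. If the cap is reached, we run it only around a few random contexts, in order to estimate $\gap(\pi)$. We then raise the cap by the regret that $\pi$ has been shown to incur anyway.

\section{Algorithm Statement}

The algorithm, Zoom-and-Recruit, starts from the policy $\pi\equiv1$. It runs in epochs indexed by $\tau=1,2,4,\dots$ and halts after trial $T$. In any trial for which no other play is specified, it plays $\pi(x_t)$. With $B_0=2\sqrt{\lambda KT}$, an epoch has three steps.
\begin{enumerate}[itemsep=0pt]
\item Perform a capped run of \Zoom{} with cap $B_0$.
\item If that run was aborted, audit $\pi$ to obtain $\hat g$, and perform a capped run with cap $B_0+\tau\hat g$.
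\item Call \Recruit.
\end{enumerate}

\paragraph{Zooming Rule}
A copy of \Zoom{} keeps a partition of the contexts into cells, called leaves, each with a set of surviving arms. It starts with one leaf, in which all arms survive. Within a leaf it plays the survivors in round robin order. Once every survivor of a leaf $c$ of level $i$ has been played $\lambda4^i$ times in that leaf, let $\hat f_a$ be the average rewards and let $b$ maximize them. Every arm with $\hat f_b-\hat f_a>5\cdot2^{-i}$ is eliminated. Then $c$ is split into its children, which inherit the other survivors.

The copy also keeps a substitution map, initially $\psi(x,a)=a$. When $c$ is split, every value $\psi(x,a)$ with $x\in c$ that has just been eliminated is changed to $b$. Thus $\psi(x,a)$ always survives at $x$.

\paragraph{Capping Rule}
A capped run with cap $B$ uses a fresh copy of \Zoom{} for $\tau$ pairs of trials. The first trial of each pair is played by $\pi$ and the second by \Zoom. Let $F_n$ be the total reward of $\pi$ minus the total reward of \Zoom{} after $n$ pairs. The run is aborted as soon as $F_n>B$. When the run ends, aborted or not, $\pi(x)$ is replaced by $\psi(x,\pi(x))$.

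\paragraph{Auditing Rule}
Let $\eta=\sqrt{K/\tau}$. For each $i\ge0$ with $2^{-i}\ge\eta$, record the next $J_i=\lceil2^{-i}/\eta\rceil$ contexts. Then run a fresh copy of \Zoom{} for $(i+1)\tau$ trials, letting it play only when $x_t$ falls in a leaf that has level at most $i$ and contains one of these $J_i$ points. Let $Y_i$ be the number of these points $z$ at which $\pi(z)$ has been eliminated. The audit returns $\hat g=\sum_i2^{-i}Y_i/J_i$ and does not change $\pi$.

\paragraph{Duels}
Let $\psi$ be the map left by the latest capped run. The \emph{advantage} of arm $a$ in a cell $c$ is
\[A(c,a)=\E_{x\sim\nu}\big[f_{\psi(x,a)}(x)-f_\pi(x)\,\big|\,x\in c\big].\]
A duel of $a$ in $c$ at accuracy $r$ plays $\pi(x_t)$ and $\psi(x_t,a)$ alternately on successive visits to $c$. Let $\hat A_n$ be the average reward difference after $n$ pairs of visits, which estimates $A(c,a)$. The duel is lost as soon as $\hat A_n<-\sqrt{\lambda/n}$. Otherwise it ends at $n=\lambda/r^2$, and it is won if and only if $\hat A_n\ge2r$. In a \emph{batch} of duels, each cell works through its own duels one after another, and the batch ends when all are finished.

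\paragraph{Recruiting Rule}
\Recruit{} goes through the levels $I\ge0$ with $2^{dI}\le T$. At level $I$ it first counts the visits $v(c)$ to each $c\in\cC_I$ during $\tau$ trials. Cells with $v(c)<2\lambda$ are ignored. The others are divided into groups according to the integer $h$ with $2^h\le v(c)<2^{h+1}$.

The groups are processed one at a time. For a group $\cH$, put $H=|\cH|$ and $w=2^h/(4\tau)$. For each $r\in\{1,\frac12,\frac14,\dots\}$ and each $s\in\{1,2,4,\dots\}$ with $s\le H$, let
\[q=\tau wr^2s^2/H.\]
If $q<s$, skip the pair $(r,s)$. Otherwise run the following loop for at most $\lceil6000H/s\rceil$ iterations.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item \emph{Search.} Draw a uniformly random set $Q$ of $\min(K,\lceil q\rceil)$ arms. For each $a\in Q$, draw $\lceil8\lambda H/s\rceil$ cells independently and uniformly from $\cH$, and schedule one duel of $a$ at accuracy $r$ for each draw. Run this batch. If no arm wins at least $3\lambda$ duels, the search \emph{fails} and the loop ends.
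\item \emph{Spread.} Otherwise take one arm $a$ with at least $3\lambda$ wins. Run a batch with one duel of $a$ at accuracy $r/4$ in each cell of $\cH$. Then set $\pi=\psi(\cdot,a)$ on the cells where it won.
\end{itemize}

\section{Performance Guarantees}

The bound involves two quantities. The first describes the geometry of the rewards near the optimal policy. For $c\in\cC_i$, let $k(c)$ be the number of arms with $\sup_c\Delta_a\le18\cdot2^{-i}$. Define
\[U_i=\{x:\ 0<\Delta_a(x)\le18\cdot2^{-i}\text{ for some }a\},\qquad N_i=\sum_{c\in\cC_i:\ c\cap U_i\ne\emptyset}k(c),\]
\[Z=1+\min_{I\ge0}\Big(T2^{-I}\nu(U_I)+\sum_{0\le i<I}2^iN_i\Big).\]
The second describes how well a policy with few arms can do:
\[W=\min_{I\ge0}\ \min_{\pi^\circ\in\Pi_I}\Big(T\gap(\pi^\circ)+\sqrt{m(\pi^\circ)\,(K+2^{dI})\,T}\Big).\]

\begin{theorem}\label{thm:main}
On every instance, Zoom-and-Recruit satisfies $\E[R(T)]\lesssim\min\{Z,W\}$.
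\end{theorem}

To compare this with \cite{WY}, let $d=1$ and $\kappa(x)=f^*(x)-\max_af_a(x)\Ind{f_a(x)\ne f^*(x)}$. For each closed dyadic interval of length $2^{-i}$ on which $\kappa\le20L2^{-i}$ somewhere, count the arms with $\Delta_a\le22L2^{-i}$ at its right endpoint. Let $M_i$ be the total count. For fixed $L$ and $\sigma$, Theorem~5.1 of \cite{WY} bounds the regret by $O(R_{\rm WY}\ln(KT))$, where
\[R_{\rm WY}=K+\min_{I}\Big(T2^{-I}+\sum_{1\le i<I}2^iM_i\Big).\]
We check in Appendix~\ref{app:final} that $Z=O(R_{\rm WY})$ on every instance. On the other hand, $W$ can be far smaller than both. Take $K\le T$ and $\varepsilon=\frac12(K/T)^{1/3}$, let $f_1\equiv\frac12+\varepsilon$, and let all other arms equal $\frac12$. Then $M_i=N_i=K2^i$ whenever $2^{-i}\ge\varepsilon$, so $R_{\rm WY}$ and $Z$ have order $K^{1/3}T^{2/3}$, whereas $W\le\sqrt{2KT}$.

The next two theorems give the exact gain over whole classes. In both, $2\le K\le T$, constants may depend on the dimensions, and
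\[\rho_p=K^{\frac1{p+2}}\,T^{\frac{p+1}{p+2}}.\]
Thus $\rho_d$ is the rate for unrelated arms. The lower bounds hold for uniform contexts and standard Gaussian noise, even if the learner knows the class. The upper bounds hold for every $\nu$ and are attained by Zoom-and-Recruit, which does not know the class.

\paragraph{Finite Types}
Here the list $f_1,\dots,f_K$ contains at most $\Theta$ distinct functions. We assume nothing about their separation or about the number of arms of each type.

\begin{theorem}\label{thm:types}
For $2\le\Theta\le K$, the minimax regret is, up to logarithmic factors,
\[\min\Big\{\rho_d,\ \ \Theta^{\frac1{d+2}}T^{\frac{d+1}{d+2}}+\sqrt{\Theta KT}\Big\}.\]
\end{theorem}

The first summand is the rate for a learner who is told the types. It dominates the second when $K\le(T/\Theta)^{d/(d+2)}$. For example, with $d=1$, constant $\Theta$ and $K=T^{1/3}$, the worst-case guarantee falls from $T^{7/9}$ in \cite{WY} to the optimal $T^{2/3}$.

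\paragraph{Arms in a Hidden Metric Space}
Here there are unknown points $\theta_a\in[0,1]^D$, placed arbitrarily, such that $|f_a(x)-f_b(x)|\le\|\theta_a-\theta_b\|_\infty$ for all $a,b,x$.

\begin{theorem}\label{thm:metric}
For every integer $D\ge1$, the minimax regret is, up to logarithmic factors,
\[\min\Big\{\rho_d,\ \ T^{\frac{d+D+1}{d+D+2}}+\rho_D\Big\}.\]
\end{theorem}

The rate for a known metric is thus attained for all $K\le T^{d/(d+D+2)}$. If $D\ge d$, then $\rho_D\ge\rho_d$ and the minimax regret equals that for unrelated arms. In the case $d=D=1$ of \cite{WY}, a worst-case gain therefore needs a further assumption, such as evenly spread $\theta_a$.

\paragraph{Finitely Many Contexts}
Since Theorem~\ref{thm:main} is uniform in $d$ and $\nu$, it also covers contexts with no metric at all.

\begin{corollary}\label{cor:finite}
Consider $S\ge2$ contexts with an arbitrary distribution and mean rewards in $[0,1]$. If some optimal policy uses at most $m$ arms, then $\E[R(T)]\lesssim\sqrt{m(S+K)T}$. The algorithm does not need $m$.
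\end{corollary}

The hypothesis holds if the contexts form $m$ groups with identical rewards, as in \cite{Lee,LZ}. It also holds if the arms do.

\appendix

\section{Algorithm Notation}

The proofs use the following additional notation.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item $I_Z$ is a level that attains the minimum in $Z$, and $\pi_t$ is the policy held just before trial $t$.
\item In a capped run, $\phi_t(x)$ is the largest $\Delta_a(x)$ over the arms that survive at $x$ just before trial $t$. It is nonincreasing in $t$, and $\phi$ denotes its value at the end of the run.
\item While a group $\cH$ is processed, $n_r(a)=|\{c\in\cH:A(c,a)\ge r\}|$, computed for the current $\pi$.
\item The \emph{cost} of trial $t$ is $\Delta_{a_t}(x_t)$ if \Zoom{} plays it. It is $\max\{0,-A(c,a)\}$ if it is the turn of $a$ in a duel in $c$. Otherwise it is zero.
\end{itemize}
Which duel is served at trial $t$, and whose turn it is, depend on $x_t$ only through its cell. Conditioning on the past and on that cell gives
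\begin{equation}\label{eq:decomp}
\E[R(T)]\le\E\Big[\sum_{t=1}^T\big(\gap(\pi_t)+\mathrm{cost}_t\big)\Big].
\end{equation}
A completed epoch lasts at least $\tau$ trials. So every epoch that begins has $\tau\le T$, and there are at most $\lambda$ epochs.

\section{Proof Sketch}

This section states the lemmas, and the next two sections prove them. For an adapted sequence $X_1,X_2,\dots$ we use two kinds of inequality.
\begin{enumerate}[label=(C\arabic*),itemsep=0pt]
\item If the $X_j$ are conditionally centered and sub-Gaussian with variance proxy $4$: $\ |\sum_{j\le n}X_j|\le\sqrt{\lambda n}$.
\item If $X_j\in[0,1]$ and $\Sigma_n$ is the sum of the first $n$ conditional means: $\ \frac12\Sigma_n-\lambda\le\sum_{j\le n}X_j\le2\Sigma_n+\lambda$.
\end{enumerate}
We also use one property of the searches.
\begin{enumerate}[label=(C3)]
\item If more than $\lambda K/q$ arms have $n_{3r}(a)\ge s$ when a search begins, then $Q$ contains one of them.
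\end{enumerate}
The good event $\cG$ is that (C3) holds for all searches, and that (C1) and (C2) hold for the sequences listed in Appendix~\ref{app:bad}.

\begin{lemma}\label{lem:good}
$\Prob(\cG)\ge1-1/T$.
\end{lemma}

The remaining lemmas are deterministic statements on $\cG$. Their bounds on cost and duration also hold for a step that is cut short by the horizon.

\begin{lemma}\label{lem:elim}
When \Zoom{} splits a leaf $c$ of level $i$, every eliminated arm has $f_b-f_a>2^{-i}$ on $c$, and every remaining arm has $\Delta_a\le9\cdot2^{-i}$ on $c$. Consequently $f_{\psi(x,a)}(x)\ge f_a(x)$. Moreover, a leaf $c$ of level $i$ has at most $k(c)$ survivors, each with $\Delta_a\le18\cdot2^{-i}$ on $c$.
\end{lemma}

\begin{lemma}\label{lem:cap}
A capped run with cap $B\ge B_0$ and initial policy $\pi$ costs at most $\min\{36\lambda Z,\ 2B+\tau\gap(\pi)\}$ and does not increase $\gap(\pi)$. If it is aborted, then $B<72\lambda Z$. If it completes all $\tau$ pairs, then the new policy has gap at most $\int\phi\,d\nu\le74\lambda Z/\tau$.
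\end{lemma}

\begin{lemma}\label{lem:audit}
An audit lasts $\widetilde O(\tau)$ trials and costs $\widetilde O(\sqrt{K\tau})$. Its output satisfies
\[\hat g\lesssim\gap(\pi)+\eta\qquad\text{and}\qquad\gap(\pi)\lesssim\hat g+\eta+Z/\tau.\]
\end{lemma}

\begin{lemma}\label{lem:duel}
A duel at accuracy $r$ costs at most $3\lambda/r$. It is won if $A(c,a)\ge3r$, and only if $A(c,a)\ge r$.
\end{lemma}

\begin{lemma}\label{lem:cost}
Suppose that \Recruit{} starts from a policy with gap $g$. It lasts $\widetilde O(\tau)$ trials and never increases $\gap(\pi)$. With $\phi$ taken from the latest capped run, its cost is
\[\lesssim\min\Big\{\tau g+\sqrt{K\tau},\ \ 1+\tau\int\phi\,d\nu\Big\}.\]
\end{lemma}

\begin{lemma}\label{lem:progress}
Let $S=2^{dI}\le T$ and $\pi^\circ\in\Pi_I$. If \Recruit{} starts from a policy with gap $g$ and is completed, then its final policy satisfies
\[\gap(\pi)\le\gap(\pi^\circ)+g/4+\widetilde O\Big(\sqrt{m(\pi^\circ)(K+S)/\tau}\Big).\]
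\end{lemma}

\section{Proof of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:elim}]
By (C1) and the Lipschitz condition, $|\hat f_a-f_a(x)|\le2\cdot2^{-i}$ for every survivor $a$ and every $x\in c$. An eliminated arm therefore has $f_b-f_a>2^{-i}$ on $c$. In particular, an arm $a^*$ that is optimal at $x$ is never eliminated at $x$. For a remaining arm $a$, this gives
\[\Delta_a(x)\le\hat f_{a^*}-\hat f_a+4\cdot2^{-i}\le\hat f_b-\hat f_a+4\cdot2^{-i}\le9\cdot2^{-i}.\]
Each change of $\psi(x,a)$ raises its reward at $x$. The last claim is trivial at the root, and for other leaves it follows from the split of the parent.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cap}]
Sums over $t$ run over the trials played by \Zoom. If $x_t$ lies in a leaf of level $i$ and $\phi_t(x_t)>0$, then $\phi_t(x_t)\le18\cdot2^{-i}$ and $x_t\in U_i$. The leaves of level $i$ that meet $U_i$ receive at most $\lambda4^iN_i$ plays in total. We use this count for $i<I_Z$. For $i\ge I_Z$ we use $U_i\subseteq U_{I_Z}$, a set that is visited at most $2\tau\nu(U_{I_Z})+\lambda$ times by (C2). Hence
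\begin{equation}\label{eq:phi}
\sum_t\phi_t(x_t)\le18\lambda\sum_{i<I_Z}2^iN_i+18\cdot2^{-I_Z}\big(2\tau\nu(U_{I_Z})+\lambda\big)\le36\lambda Z.
\end{equation}
This is the first cost bound. If all $\tau$ pairs are played, then (C2) and monotonicity give
\[\tau\int\phi\,d\nu\le\sum_t\int\phi_t\,d\nu\le2(36\lambda Z+\lambda)\le74\lambda Z.\]
The new policy plays only survivors, so its gap is at most $\int\phi\,d\nu$. By Lemma~\ref{lem:elim} it is pointwise at least as good as the old policy, whether or not the run was aborted.

Let $\Gamma_n$ be the cost of the first $n$ pairs. For a pair with contexts $x,x'$ and noises $\epsilon,\epsilon'$, put
\[\xi=\Big(f_\pi(x)-\int f_\pi\,d\nu\Big)+\epsilon-\Big(f^*(x')-\int f^*d\nu\Big)-\epsilon'.\]
Then $F_n=\Gamma_n-n\gap(\pi)+\sum_{j\le n}\xi_j$. Each $\xi_j$ has variance proxy at most $5/2$, so $|\sum_{j\le n}\xi_j|\le\sqrt{\lambda T}\le B/2$ by (C1). An abort therefore implies $\Gamma_n>B/2$, and \eqref{eq:phi} gives $B<72\lambda Z$. Finally, pair $n$ is played only if $F_{n-1}\le B$. In that case
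\[\Gamma_n\le\Gamma_{n-1}+1\le\tfrac32B+\tau\gap(\pi)+1\le2B+\tau\gap(\pi).\qedhere\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:audit}]
At most $\lambda$ levels are audited, and each takes $\widetilde O(\tau)$ trials. Fix an audited level $i$, so that $2^{-i}/\eta\le J_i\le2\cdot2^{-i}/\eta$. For each $j\le i$, \Zoom{} plays in at most $J_i$ leaves of level $j$, and each costs at most $18\lambda K2^j$. The total is at most $36\lambda K2^iJ_i\le72\lambda\sqrt{K\tau}$.

If $\pi(z)$ is eliminated at a level $j\le i$, then $\Delta_\pi(z)>2^{-i}$. Thus $Y_i\le2J_i\,\nu(\Delta_\pi>2^{-i})+\lambda$ by (C2). Since $\sum_i2^{-i}\Ind{u>2^{-i}}\le2u$ for $u\ge0$, we obtain $\hat g\le4\gap(\pi)+\lambda^2\eta$.

For the other direction, the sets $E_i=\{9\cdot2^{-i}<\Delta_\pi\le18\cdot2^{-i}\}$, $i\ge0$, partition $\{\Delta_\pi>0\}$. They satisfy $E_i\subseteq U_j$ for $j\le i$. Call a cell $c$ of level $j$ \emph{slow} if $\tau\nu(c)<4\lambda4^jk(c)$. Let $E_i'$ consist of the points of $E_i$ that lie in no slow cell of level at most $i$. Then
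\[\nu(E_i)\le\nu(E_i')+\frac{4\lambda}\tau\sum_{j\le i}4^jN_j.\]
Divide the run for level $i$ into blocks $0,\dots,i$ of $\tau$ trials each. By (C2), a cell $c$ of level $j\le i$ that is not slow is visited at least $\lambda4^jk(c)$ times in each block. By induction on $j$, if $z\in E_i'$ is a recorded point, then its cell of level $j$ has been split by the end of block $j$. As $\Delta_\pi(z)>9\cdot2^{-i}$, Lemma~\ref{lem:elim} shows that $\pi(z)$ has been eliminated by the end of the run. So $Y_i\ge J_i\nu(E_i')/2-\lambda$ by (C2), and
\[2^{-i}\nu(E_i)\le2\cdot2^{-i}\frac{Y_i}{J_i}+2\lambda\eta+\frac{4\lambda}\tau\sum_{j\le i}2^{j-i}\,2^jN_j.\]
Summing, the sets $E_i$ with $i$ audited and $i<I_Z$ contribute at most $18(2\hat g+2\lambda^2\eta+8\lambda Z/\tau)$ to $\gap(\pi)$. Those with $i\ge I_Z$ contribute at most $18\cdot2^{-I_Z}\nu(U_{I_Z})\le18Z/\tau$. Those with $i$ not audited contribute at most $18\eta$.
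\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:duel}]
Write $A=A(c,a)$. By (C1), $|\hat A_n-A|\le\sqrt{\lambda/n}$ for all $n$, and this radius equals $r$ at $n=\lambda/r^2$. So a win implies $A\ge r$. If $A\ge3r$, the duel is not stopped early and is won. The cost is zero unless $A<0$. In that case, if the duel continues after $n$ pairs, then $|A|\le2\sqrt{\lambda/n}$ and so $n|A|\le2\lambda/r$. The last pair adds at most $1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
By (C2), an ignored cell has mass at most $6\lambda/\tau$, and any other cell has $v(c)/4\le\tau\nu(c)\le3v(c)$. Hence each group satisfies
\begin{equation}\label{eq:mass}
w\le\nu(c)\le24w\quad\text{for }c\in\cH,\qquad wH\le1.
\end{equation}
A pair $(r,s)$ that is not skipped has $r^2\ge H/(\tau ws)\ge1/\tau$. So there are at most $\lambda$ choices for each of the level, the group, $r$ and $s$, and at most $\lambda^4$ loops in all. Fix one loop. Since $q\ge s\ge1$, we have $|Q|\le\min(2q,K)$.

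\emph{Duration.} By (C2) and \eqref{eq:mass}, a batch at accuracy $r$ with at most $u\ge1$ duels per cell ends within $\lceil6u\lambda/(wr^2)\rceil$ trials. By (C2) again, a search places at most $18\lambda|Q|/s+\lambda\le37\lambda q/s$ duels in any cell. A spread places one duel in each cell, and $1\le q/s$. One iteration therefore lasts $\lesssim q/(swr^2)=\tau s/H$ trials, and the loop lasts $\widetilde O(\tau)$ trials.

\emph{Outcome of a search.} Each arm of $Q$ has between $8\lambda H/s$ and $9\lambda H/s$ draws. By Lemma~\ref{lem:duel} and (C2), its number of wins satisfies
\begin{equation}\label{eq:wins}
4\lambda\,n_{3r}(a)/s-\lambda\ \le\ \text{wins of }a\ \le\ 18\lambda\,n_r(a)/s+\lambda.
\end{equation}
So an arm chosen for spreading has $n_r(a)\ge s/9$. In the spread it wins in every cell with $A(c,a)\ge r$, and only in cells with $A(c,a)>0$. The average of $f_\pi$ therefore decreases on no cell of $\cH$, and
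\begin{equation}\label{eq:gain}
\text{each completed spread lowers $\gap(\pi)$ by at least $wrs/9$.}
\end{equation}

\emph{Cost.} By Lemma~\ref{lem:duel}, a search costs $\lesssim|Q|H/(sr)$. The bounds $|Q|\le2q$ and $|Q|\le\sqrt{2qK}$ give
\[\frac{|Q|H}{sr}\le\min\big\{2\tau wrs,\ \sqrt{2K\tau wH}\big\}\le\min\big\{2\tau wrs,\ \sqrt{2K\tau}\big\}.\]
A spread costs $\lesssim H/r\le qH/(sr)=\tau wrs$. By \eqref{eq:gain}, an iteration with a completed spread thus costs at most $\widetilde O(\tau)$ times the decrease in $\gap(\pi)$ that it causes. Over all loops these decreases sum to at most $g$. Each loop has at most one further search, which costs $\widetilde O(\sqrt{K\tau})$. If the horizon interrupts a spread, that spread costs $\widetilde O(\tau g)$, because $n_r(a)\ge s/9$ implies $wrs/9\le\gap(\pi)\le g$. This proves the first cost bound.

For the second, $\psi(x,a)$ survives at $x$, so $-A(c,a)\le\E[\phi(x)\mid x\in c]$. The cost of trial $t$ is thus at most the average of $\phi$ over the cell of the current level that contains $x_t$. This variable lies in $[0,1]$ and has conditional mean $\int\phi\,d\nu$. Apply (C2) over the $\widetilde O(\tau)$ trials of the call.
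\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:progress}]
Put $m=m(\pi^\circ)$. Since $\gap(\pi)$ never increases, it suffices to prove the bound at the end of level $I$. We evaluate $\pi$, $A$ and $n_r$ at that time. Fix a group $\cH$ of that level. During the level, $\psi$ is fixed and the average of $f_\pi$ on each cell of $\cH$ can only rise. So the numbers $n_r(a)$ can only fall.

Call a loop \emph{exhausted} if it performs all $\lceil6000H/s\rceil$ spreads. Let $r_*$ be the largest $r$ of an exhausted loop of $\cH$, or $0$ if there is none. Let $g_\cH$ be the decrease in $\gap(\pi)$ while $\cH$ is processed. By \eqref{eq:gain}, $g_\cH\ge6000\,wHr_*/9$, and so
\begin{equation}\label{eq:exhaust}
144\,wHr_*\le g_\cH/4.
\end{equation}

Fix a dyadic $r$ with $r_*<r\le1$. Every loop with this $r$ ended with a failed search. By \eqref{eq:wins}, no arm of its last set $Q$ had $n_{3r}(a)\ge s$. By (C3) and monotonicity, each power of two $s\le H$ therefore satisfies
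\[s<\frac H{\tau wr^2}\quad\text{(the pair was skipped)}\qquad\text{or}\qquad|\{a:n_{3r}(a)\ge s\}|\le\frac{\lambda KH}{\tau wr^2s^2}.\]
Let $n^{(j)}$ be the $j$-th largest of the numbers $n_{3r}(a)$. If it is positive, take $s$ with $s\le n^{(j)}<2s$. At least $j$ arms have $n_{3r}(a)\ge s$, so
\[n^{(j)}\le\frac{2H}{\tau wr^2}+\frac2r\sqrt{\frac{\lambda KH}{j\tau w}}.\]
Put $\delta(c)=A(c,\pi^\circ(c))$. As $\pi^\circ$ uses $m$ arms, at most $\sum_{j\le m}n^{(j)}$ cells of $\cH$ have $\delta(c)\ge3r$. By \eqref{eq:mass} and $\sum_{j\le m}j^{-1/2}\le2\sqrt m$, their total mass is at most
\begin{equation}\label{eq:tail}
\frac{48\,mH}{\tau r^2}+\frac{96}r\sqrt{\frac{\lambda mK}\tau}.
\end{equation}

Let $r_0=\max\{r_*,\sqrt{m/(\tau w)}\}$. If $\delta(c)>6r_0$, then $3r\le\delta(c)<6r$ for a dyadic $r\in(r_0,1]$. There are at most $\lambda$ such values of $r$, and their reciprocals sum to at most $2/r_0$. By \eqref{eq:mass} and \eqref{eq:tail},
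\begin{align*}
\sum_{c\in\cH}\nu(c)\delta(c)&\le144\,wHr_0+\frac{576\,mH}{\tau r_0}+576\lambda\sqrt{\frac{\lambda mK}\tau}\\
&\le\frac{g_\cH}4+720\sqrt{\frac{mH}\tau}+576\lambda\sqrt{\frac{\lambda mK}\tau}.
\end{align*}
The second line uses \eqref{eq:exhaust} and $wH\le1$.

By Lemma~\ref{lem:elim}, $\int_c(f_{\pi^\circ}-f_\pi)\,d\nu\le\nu(c)\delta(c)$. We sum over the at most $\lambda$ groups, using $H\le S$ and $\sum_\cH g_\cH\le g$. The ignored cells add at most $\min\{1,6\lambda S/\tau\}\le\sqrt{6\lambda S/\tau}$. This gives the stated bound on $\gap(\pi)-\gap(\pi^\circ)$.
\end{proof}

\section{Bounding Probability of Bad Events}\label{app:bad}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
For a fixed sequence and a fixed $n$, (C1) fails with probability at most $2e^{-\lambda/8}$, by the Azuma--Hoeffding inequality. A variable $X\in[0,1]$ with mean $\mu$ has $\E e^X\le e^{2\mu}$ and $\E e^{-X}\le e^{-\mu/2}$. So $\exp(\sum_{j\le n}X_j-2\Sigma_n)$ and $\exp(\Sigma_n/2-\sum_{j\le n}X_j)$ are supermartingales, and (C2) fails with probability at most $2e^{-\lambda}$. Property (C3) is certain if $|Q|=K$. Otherwise $|Q|\ge q$, and $Q$ misses a given set of $u>\lambda K/q$ arms with probability at most $(1-u/K)^q\le e^{-\lambda}$.

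We require (C1) for all partial sums of the following sequences: the noises of one arm in one leaf of one copy of \Zoom; the centered reward differences of one duel; and the variables $\xi_j$ of one capped run. For a duel in $c$, we reveal the cell of each context before its position in the cell. The contexts used by the duel then have conditional law $\nu(\cdot\mid c)$, and each centered difference has variance proxy at most $5/2$.

We require (C2) for all partial sums of the following sequences.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item The visits to a cell $c$ of level $i$, from any fixed trial onward, provided that either $2^{di}\le T$, or $2^i\le T$ and $\nu(c)\ge1/T$. There are at most $3T^2$ such cells. They include the cells used by \Recruit{} and the cells of audited levels that are not slow.
\item In each capped run, $\Ind{x_t\in U_{I_Z}}$ and $\phi_t(x_t)$, over the trials played by \Zoom.
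\item For each level $i$ of each audit, the indicators that the recorded points lie in $\{\Delta_\pi>2^{-i}\}$, and in $E_i'$. Both sets are determined before these points are drawn.
\item In each call to \Recruit, the cell averages of $\phi$ used in Lemma~\ref{lem:cost}.
\end{itemize}
For each search we also require (C2), given $Q$, for the total number of draws of each cell, and for the total numbers of draws of each arm with $A(c,a)\ge r$ and with $A(c,a)\ge3r$.

Index each sequence and each search by the trial at which it begins, and pad a sequence with zeros once it ends. There are at most $T$ searches, and at most $20KT^4$ requirements in all. Each fails with probability at most $2e^{-\lambda/8}\le2(2KT)^{-8}$. A union bound finishes the proof.
\end{proof}

\section{Final Regret Calculation}\label{app:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:good}, the complement of $\cG$ contributes at most $2$ to \eqref{eq:decomp}. We work on $\cG$. Let $g_\tau$ be the gap of the policy at the start of epoch $\tau$. Let $C_\tau$ be the sum of $\gap(\pi_t)+\mathrm{cost}_t$ over that epoch. There are at most $\lambda$ epochs, so it suffices to show $C_\tau\lesssim\min\{Z,W\}$.

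An epoch lasts $\widetilde O(\tau)$ trials, and the gap never increases. By Lemma~\ref{lem:audit}, the second cap is $\lesssim\tau g_\tau+\sqrt{KT}$. Lemmas~\ref{lem:cap}, \ref{lem:audit} and~\ref{lem:cost} then give
\begin{equation}\label{eq:epoch}
C_\tau\lesssim\tau g_\tau+\sqrt{KT}.
\end{equation}

\emph{The bound $W$.} Let $I$ and $\pi^\circ$ attain the minimum in $W$. If $2^{dI}>T$, then $W>T$ and there is nothing to prove. Otherwise, after each completed epoch, Lemma~\ref{lem:progress} gives
\[2\tau g_{2\tau}\le\tfrac12\,\tau g_\tau+\widetilde O(W).\]
Since $g_1\le1$, summing the geometric series gives $\tau g_\tau\lesssim W$ for every epoch. Also $\sqrt{KT}\le W$, so $C_\tau\lesssim W$ by \eqref{eq:epoch}.

\emph{The bound $Z$.} We claim that every completed epoch ends with $g_{2\tau}\lesssim Z/\tau$. If one of its capped runs is not aborted, this follows from Lemma~\ref{lem:cap}. If both are aborted, the same lemma gives $B_0+\tau\hat g<72\lambda Z$. As $\tau\eta\le B_0$, the claim then follows from Lemma~\ref{lem:audit}. Since $g_1\le1\le Z$, we have $\tau g_\tau\lesssim Z$ for every epoch.

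If the first run of an epoch is aborted, then $\sqrt{KT}\le B_0\lesssim Z$, and \eqref{eq:epoch} gives $C_\tau\lesssim Z$. If it is not aborted, it costs at most $36\lambda Z$ and step 2 is skipped. If \Recruit{} is then reached, it costs $\lesssim1+\tau\int\phi\,d\nu\lesssim Z$. Again $C_\tau\lesssim\tau g_\tau+Z\lesssim Z$.
\end{proof}

\paragraph{Comparison with $R_{\rm WY}$}
Let $\beta=\max(1,L,\sigma)$, and fix an integer $p\ge0$ with $18\beta\le20L2^p$. We compute $N_i$ for the rewards divided by $\beta$, and $M_i$ for the original rewards. Let $i\ge1$, and let $c\in\cC_{i+p}$ meet $U_{i+p}$. In the original units, $\kappa\le20L2^{-i}$ at some point of $c$. Every arm counted by $k(c)$ has $\Delta_a\le20L2^{-i}$ on $c$. Since $\Delta_a$ is $2L$-Lipschitz, it is at most $22L2^{-i}$ at the right endpoint of the interval of level $i$ that contains $c$. That interval contains $2^p$ cells of level $i+p$, so $N_{i+p}\le2^pM_i$. Also $N_i\le2^pK$ for $i\le p$. Evaluating $Z$ at level $I+p$, where $I$ attains the minimum in $R_{\rm WY}$, gives $Z=O(4^pR_{\rm WY})$.

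\paragraph{Finite Types and Hidden Metrics}
The two classes can be treated together.

\begin{proof}[Proof of Theorems~\ref{thm:types} and~\ref{thm:metric}]
Put $m_n=\Theta$ for finite types and $m_n=n^D$ for a hidden metric. Let $n_*$ be the least integer $n\ge2$ such that
\begin{equation}\label{eq:nstar}
n^2\min\{Kn^d,\ m_n(K+n^d)\}\ge T.
\end{equation}
Since $K\le T$, the number $n_*$ is within a constant factor of $\max\{(T/K)^{1/(d+2)},n'\}$. Here
\[n'=\min\{(T/\Theta)^{\frac1{d+2}},\,(T/(\Theta K))^{\frac12}\}\qquad\text{or}\qquad n'=\min\{T^{\frac1{d+D+2}},\,(T/K)^{\frac1{D+2}}\},\]
respectively. So in both theorems the stated rate has the order of $T/n_*$.

\emph{Upper bound.} Let $n=2^I$ lie in $[n_*/2,n_*)$. If $n=1$, the trivial bound $T$ suffices, so assume $n\ge2$. Choose one representative arm of each type, or one from each occupied cube of a partition of $[0,1]^D$ into cubes of side $1/n$. On each cell of level $I$, let $\pi^\circ$ play the representative of an arm that is optimal at the center. Then $m(\pi^\circ)\le m_n$ and $\gap(\pi^\circ)\le3/n$. Together with $N_i\le K2^{di}$, this gives
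\[W\le3T/n+\sqrt{m_n(K+n^d)T},\qquad Z\le1+T/n+Kn^{d+1}.\]
As \eqref{eq:nstar} fails at $n$, one of these is at most $1+4T/n$. Apply Theorem~\ref{thm:main}.

\emph{Lower bound.} We use bump functions as in \cite{RZ} and the change of measure of \cite{ACFS}. Let $n=n_*$ and $\varepsilon=1/(4dn)$. Divide $[0,1]^d$ into $n^d$ equal cubes. Let $\chi(x)$ be the minimum of $\varepsilon$ and the distance from $x$ to the boundary of its cube. Then $\chi=\varepsilon$ on a fraction $(1-\frac1{2d})^d\ge\frac12$ of each cube.

Given integers $1\le P\le n^d$ and $2\le V\le K$, form $P$ disjoint regions of $\lfloor n^d/P\rfloor$ cubes each. Each region has mass at most $1/P$, and together they have mass at least $1/2$. Divide the arms into $V$ nonempty classes. For $v\in[V]^P$, let $f_a(x)=\frac12+\chi(x)$ if $x$ lies in some region $j$ and $a$ lies in class $v_j$. Let $f_a(x)=\frac12$ otherwise. These functions are $1$-Lipschitz, and at most $\min(V,P+1)$ of them are distinct.

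Put $m'=\min(K,m_n)\ge2$, and consider the two choices
\[(P,V)=(n^d,\ m')\qquad\text{and}\qquad(P,V)=(\min\{m'-1,n^d\},\ K).\]
Both give at most $m_n$ types. For a hidden metric, place the types at distinct points of $\{1/n,\dots,1\}^D$. This is allowed because any two reward functions differ by at most $\varepsilon\le1/n$. So all these instances belong to the class.

Take the choice with the larger product $PV$. If $m'=K$ or $m'-1\ge n^d$, then $PV\ge Kn^d$. Otherwise $PV\ge\max\{m_nn^d,m_nK/2\}\ge m_n(K+n^d)/4$. In both cases \eqref{eq:nstar} gives $PV\ge T/(4n^2)\ge4\varepsilon^2T$.

Draw $v$ uniformly, and fix a region $j$ and the other coordinates of $v$. Let $\Prob_u$ be the law of the history when $v_j=u$, and let $\Prob_0$ be its law when region $j$ has no bumps. Let $T_u$ count the plays of class $u$ in region $j$. Then $\mathrm{KL}(\Prob_0\|\Prob_u)\le\varepsilon^2\E_0[T_u]/2$ and $\sum_u\E_0[T_u]\le T/P$. By Pinsker's and Jensen's inequalities,
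\[\frac1V\sum_{u=1}^V\mathrm{TV}(\Prob_0,\Prob_u)\le\sqrt{\frac{\varepsilon^2T}{4PV}}\le\frac14.\]
The context $x_t$ is independent of $v$ and of the earlier history. So for any value of $x_t$ in region $j$, the learner plays class $v_j$ with probability at most $1/V+1/4\le3/4$, on average over $v$. The points of the regions with $\chi=\varepsilon$ have mass at least $1/4$. The average regret is therefore at least $T\varepsilon/16=T/(64dn_*)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
Place the contexts at distinct vertices of $[0,1]^d$ with $d=\lceil\log_2S\rceil$. Distinct vertices are at distance $1$, so each mean reward extends to a $1$-Lipschitz function with values in $[0,1]$. The vertices lie in distinct cells of level $1$. Hence some $\pi^\circ\in\Pi_1$ uses at most $m$ arms and has gap zero. This gives $W\le\sqrt{m(K+2S)T}$, and Theorem~\ref{thm:main} applies.
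\end{proof}

\end{document}
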